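# How Many Prefix Counts Can Hard Attention Replace? An Inverse-Ackermann Law for Causal Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hard-attention theories of transformers model retrieval, while C-RASP models counting. Altabaa, Schnabel and Tomlinson (2026) separate C-RASP exponentially from one softmax head. One hard-attention head also solves their task, so the separation leaves open whether the two theories suffice when combined. We study causal programs that interleave hard attention with prefix counts of bounded integers. Scores, local computation and positional encodings are arbitrary, but a position is not told the total input length. To agree on all inputs with their softmax head of width $m+2$, such a program needs exactly $2^m$ counts, however many hard-attention heads it has. We also give a four-letter task that no such program solves at all lengths, although one count and one average-hard head solve it. At bounded length the answer changes. For per-key majority with $2^m$ keys and length at most $n$, it suffices to use $\alpha(n)+1$ counts and $O(m+\alpha(n))$ hard-attention heads, where $\alpha$ is the inverse Ackermann function. With that many heads, for fixed $m$ and large $n$, at least $\min\{2^m,\alpha(n)-6\}$ counts are necessary.

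## 1 Introduction

A useful theory of transformers should explain their behavior with a few primitives. Two primitives are especially well understood. Unique hard attention retrieves one position on the basis of its content (Hahn, 2020; Yang et al., 2024). Uniform attention counts over the whole prefix, and is the basis of C-RASP (Yang and Chiang, 2024).

Altabaa et al. (2026) compare seven theories and conclude that attention should be modeled as both soft and content-dependent. In support, they give a retrieval task with $2^m$ keys that one softmax head of width $m+2$ solves, but for which C-RASP needs $\Omega(2^m/m)$ counts. This suggests a simple repair: add hard attention to C-RASP. The combined model solves their retrieval task with one operation, and majority with one operation.

In this work, we ask how much of the separation survives this repair. We keep the same softmax head and allow keys to repeat, so that the head must aggregate over a set of positions chosen by the query. The difficulty in proving a lower bound is that hard attention can read the value of a count at any earlier position. A count can therefore be reused for different purposes at different times, and the prefix no longer has a short summary.

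We find that the separation survives in full when the program must be correct at all lengths. For causal programs with bounded integer increments, hard attention does not save a single count. For a related task over a fixed alphabet, no finite program suffices.

We also determine how long the inputs must be for this to matter. For per-key majority, each additional count raises the manageable length by one level of the Ackermann hierarchy, up to a constant offset in the level, until there is one count per key. In particular, five counts and $O(m)$ hard-attention heads suffice at any length that could be tested, given suitable positional encodings.

## 2 A Theory of Counting & Retrieval

**Hybrid programs.** On input $x_1x_2\cdots$, position $i$ starts in state $h_i=(i,x_i)$. A *hybrid program* applies a fixed sequence of operations, each at all positions simultaneously.

- A **count** appends $\sum_{j\le i}\varphi(h_j)$ to $h_i$. The increment $\varphi$ is any integer-valued function with $|\varphi|\le R$.
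- A **retrieval** appends $h_{j^*}$ to $h_i$, where $j^*$ is the rightmost maximizer of $\sigma(h_i,h_j)$ over $j\le i$. The score $\sigma$ is any real-valued function.

The output is any function of the final state at the last position. An *$(s,r,R)$-program*, with $R\ge1$, has at most $s$ counts and at most $r$ retrievals, in any order. It solves a task *up to length $n$* if it is correct on every input of length at most $n$. The program may be designed for this bound $n$, but it must serve all of these lengths.

**What the model captures.** A C-RASP program with $s$ prefix counts is an $(s,0,1)$-program. A causal unique-hard-attention head is one retrieval, and a top-$k$ head is $k$ retrievals. Consider a causal transformer built from such heads and from uniform heads with $p$-bit fixed-point values. If its uniform heads have total value dimension $V$, it is a $(V,r,2^{p-1})$-program for some $r$. Its depth, its feedforward layers and the precision of its hard heads are unrestricted.

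### 2.1 Additional Related Work

**Counting and hard attention.** Barceló et al. (2024) and Strobl et al. (2025) combine these two primitives, in the logic LTL(**C**,+) and the language S-RASP, and compile the result to average-hard attention. Our lower bound concerns the converse direction, in the causal case with bounded increments and no access to the total length. Yehudai et al. (2024) study the closely related problem of counting occurrences of a query token, and contrast a histogram solution with a content-dependent one.

**Lower bounds.** The closest result is the separation of Altabaa et al. (2026), which allows counts but no retrievals. The methods of Hahn (2020) and Hao et al. (2022) allow retrievals but no counts. Ding (2026) gives lower bounds for multi-layer top-$k$ attention, and Eitan et al. (2026) for blocks that combine top-$k$ access with recurrent layers. The multi-layer communication bounds of Chen et al. (2024) apply to softmax heads as well, so they cannot separate a model from one such head. We know of no earlier separation of one soft head from arbitrary interleavings of counts and retrievals.

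**Techniques.** Our Lemma 2 is a quantitative version of Hahn's depth reduction lemma and follows his outline. Discarding the dependencies at one scale is an idea familiar from Valiant (1977). Inverse-Ackermann tradeoffs are classical for prefix circuits and superconcentrators (Chandra et al., 1985; Dolev et al., 1983), and they inspired our construction. That construction also uses pointer doubling, uncomputation (Bennett, 1973) and rate-monotonic scheduling (Liu and Layland, 1973).

## 3 Methodology

### 3.1 Suite of Tasks

Let $m\ge1$ and $L=2^m$. In the first two tasks, a token is a pair $(k,v)$ with key $k\in\{\pm1\}^m$ and value $v\in\{-1,0,1\}$. The *balance* $\mathrm{bal}_k$ is the sum of the values of the tokens with key $k$. The *query* $q$ is the key of the last token.

- **KeyedMajority.** Output $1$ exactly when $\mathrm{bal}_q>0$.
- **$A$-Majority.** For a real $L\times L$ matrix $A$, output $1$ exactly when $\sum_k A(q,k)\,\mathrm{bal}_k>0$.
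- **Tape.** The alphabet is $\{\rightarrow,\leftarrow,+,-\}$. A pointer starts at square $0$ of a tape of zeros. The arrows move it, and $+$ and $-$ change the current square by one. Output $1$ exactly when the current square is positive at the end.

The retrieval task of Altabaa et al. is KeyedMajority on inputs that list each key once, with value $\pm1$, and then end in $(q,0)$. We call their softmax head the *reference head*. It has width $m+2$, values $v_j$ and scores $\beta\,q^\top k_j$ with $\beta=\frac12\ln(3m)$. We evaluate it in exact arithmetic and accept when its output is positive.

### 3.2 Measuring Input Length

Write $f^{(j)}$ for the $j$-fold iterate of $f$, and define
$$F_0(x)=x+1,\qquad F_{t+1}(x)=F_t^{(x+1)}(x),\qquad \alpha(n)=\min\{t:F_t(1)\ge n\}.$$
The value $F_t(x)$ exceeds $x$ and is nondecreasing in both $t$ and $x$. We have $F_1(x)=2x+1$ and $F_2(x)\ge2^x$. Also $F_3(1)=2047$, and $F_4(1)$ exceeds a tower of 2000 twos.

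## 4 Results

**Soft attention solves all three tasks directly, for the relevant $A$.** The reference head computes $A$-Majority for a matrix $A$ of rank $2^m$. With a larger $\beta$ and a shifted threshold, it solves KeyedMajority up to any prescribed length. Tape needs one count and one average-hard head (Appendix A).

**Retrieval saves no counts at unbounded length.** Our main lower bound is proved in Appendix B.

**Theorem 1 (Lower bound).**
1. *If $s<\operatorname{rank}A$ and an $(s,r,R)$-program solves $A$-Majority up to length $n$, then $n<F_{s+5}\big(16L(r+R)\big)$.*
2. *If an $(s,r,R)$-program solves Tape up to length $n$, then $n<F_{s+5}\big(16(s+1)(r+R)\big)$.*

One count per key determines all balances, so the first bound gives an exact answer.

**Corollary 1 (All lengths).** *The least number of counts in a hybrid program that agrees with the reference head on all inputs is exactly $2^m$. The same holds for KeyedMajority. No hybrid program solves Tape on all inputs.*

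For the transformers described in Section 2, agreement with the reference head thus requires $V\ge2^m$ at every fixed precision $p$. Altabaa et al. obtain $V\ge2^m/(p+m)$ with no hard heads. Their bound already holds at length $2^m+1$, whereas ours uses much longer inputs.

**Retrieval saves almost all counts at bounded length.** For KeyedMajority, the long inputs are unavoidable. Appendix C proves the following.

**Theorem 2 (Construction).** *For all $m,n\ge1$, KeyedMajority is solved up to length $n$ by an $\big(\alpha(n)+1,\ C(m+\alpha(n)),\ 1\big)$-program, where $C$ is an absolute constant. It needs only dot-product scores, registers of $O(m+\log n)$ bits, and a positional encoding, depending on $m$ and $n$, of $O(1)$ such registers.*

The two theorems match up to seven counts.

**Corollary 2 (Inverse-Ackermann law).** *Suppose that $r\ge C(m+\alpha(n))$ and $\alpha(16L(r+1))\le\alpha(n)-2$. Let $s^*$ be the least $s$ for which an $(s,r,1)$-program solves KeyedMajority up to length $n$. Then*
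$$\min\{2^m,\ \alpha(n)-6\}\ \le\ s^*\ \le\ \min\{2^m,\ \alpha(n)+1\}.$$

For fixed $m$ and $r=C(m+\alpha(n))$, the hypotheses hold for all large $n$.

*Proof.* The upper bound follows from Theorem 2 and the program with one count per key. For the lower bound, put $t=\alpha(n)-2$. If $s^*<2^m$ and $s^*+5\le t$, then Theorem 1 gives $n<F_t(F_t(1))=F_{\alpha(n)-1}(1)$. This contradicts the definition of $\alpha(n)$. ∎

## 5 Discussion

**Selection and aggregation in the same head.** Corollary 1 sharpens the recommendation that attention be both soft and content-dependent. Supplying the two properties through separate primitives still costs exponentially many counts on one task, and fails entirely on another.

**Asymptotic predictions and finite tests.** The combined theory predicts that KeyedMajority needs exponential size. Theorem 2 shows that no feasible experiment could expose this expressivity limit when positional encodings are unrestricted. The construction is intricate, and we make no claim that training finds it.

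**Scope.** Our lower bounds concern exact, worst-case computation. They use causality and correctness at all lengths up to $n$. Some dependence on $R$ is necessary, because one count whose increments are signed powers of $2n+1$ can store every balance up to length $n$. The matching construction is for KeyedMajority only. The reference head and Tape may defeat small hybrid programs at much shorter lengths.

## 6 Conclusion

We tested whether counting and retrieval together can replace a soft, content-dependent head in a causal model. With bounded increments and unbounded length, retrieval does not reduce the number of counts needed. At bounded length, and with the retrieval budget of Corollary 2, the number needed for per-key majority is $\min\{2^m,\alpha(n)\}$ up to an additive constant. A natural next problem is to find a single softmax head that defeats small hybrid programs at length $2^{O(m)}$.

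## Appendix A: Soft Attention Upper Bounds

**The reference head.** Let $\Delta$ denote Hamming distance. Since $q^\top k=m-2\Delta(q,k)$, the attention weights are proportional to $A(q,k)=(3m)^{-\Delta(q,k)}$. The head therefore computes $A$-Majority. This $A$ is the $m$-th tensor power of an invertible $2\times2$ matrix, so it has rank $2^m$.

**KeyedMajority.** Take $\beta=\ln(2n)$ and scale the weights so that matching keys have weight $1$. Other keys then have weight at most $1/(4n^2)$. On inputs of length at most $n$, the output is $(\mathrm{bal}_q+\varepsilon)/Z$ with $|\varepsilon|\le1/(4n)$ and $1\le Z\le n$. It exceeds $1/(2n)$ exactly when $\mathrm{bal}_q>0$.

**Tape.** One count gives the pointer location $p_j$ after letter $j$, and $p_j^2$ is computed locally. The score $2p_ip_j-p_j^2$ is maximal exactly when $p_j=p_i$. Give $+$ and $-$ the values $1$ and $-1$, and give arrows the value $0$. The average over the maximizers has the sign of the current square.

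## Appendix B: The Lower Bound

We first work over the alphabet $E=\{-d,\dots,d\}$. The balance $\mathrm{bal}(y)\in\mathbb Z^d$ of a word $y$ has as its $a$-th coordinate the number of letters $a$ minus the number of letters $-a$.

**Proposition 1 (Opposite balances are confused).** *Consider an $(s,r,R)$-program over $E$ with $s<d$, and an integer $z\ge\max\{16,d,r,R\}$. There are words $y,y'$ of equal length less than $F_{s+4}^{(2)}(z)$, and a letter $e$, such that $\mathrm{bal}(y)=-\mathrm{bal}(y')\neq0$ and the last position has the same final state on $ye$ and $y'e$.*

The idea is to maintain many short intervals whose contents can be changed without affecting any state outside them. Each count costs one dimension of the available changes in balance. Retrievals cost only length.

### B.1 Frames

Let $\Pi$ be an initial segment of the program. A *$(t,w,N)$-frame* for $\Pi$ consists of:

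- a *base* word, whose last $N$ positions form the *window*;
- at least $N/w$ disjoint intervals in the window, called *cells*, each of length at most $w$;
- linearly independent $v_1,\dots,v_t\in\mathbb Z^d$, with the conventions $v_0=0$ and $v_{-a}=-v_a$;
- for each cell $I$ and *label* $e\in\{-t,\dots,t\}$, a word $u_{I,e}$ of length $|I|$, where $u_{I,0}$ is the content of the base on $I$.

Choosing a label for each cell and substituting the corresponding words gives an input. We require three properties.

- **(F1)** $\mathrm{bal}(u_{I,e})-\mathrm{bal}(u_{I,0})=v_e$.
- **(F2)** The prefix of the base before each cell has balance zero.
- **(F3)** After $\Pi$, states in a cell depend only on that cell's label, and all other states are constant.

To *fix* a cell is to write one of its words into the base and stop treating it as a cell. Cells not yet fixed are *free*. Fixing a cell to label $0$ preserves (F1)–(F3). Throughout, $w\ge z$, so that $t,r,R\le w$.

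### B.2 Passing a Count

**Lemma 1 (A count costs one dimension).** *Suppose $\Pi$ has a $(t,w,N)$-frame with $t\ge2$ and $N\ge w':=F_3(w)$. Then $\Pi$ followed by a count has a $(t-1,w',N)$-frame with a base of the same length.*

*Proof.* **Cells of one type.** Put $\lambda=2Rw$ and $g=2\lambda t$. By (F3), the sum of the increments over a cell $I$ is a function $c_I(e)$ of its label. Define its type $\delta\in\{-\lambda,\dots,\lambda\}^t$ by $\delta_a=c_I(a)-c_I(-a)$. Keep the cells of the most common type $\delta$ and fix the others to $0$. Since
$$4gw(2\lambda+1)^t\le16w^4(4w^2+1)^w\le w^{4w}\le 2^{2^w}\le w',$$
at least $4gN/w'$ cells remain.

**New cells.** Split the remaining cells into consecutive groups of $g$. There are at least $\lfloor4N/w'\rfloor\ge3N/w'$ full groups. They span disjoint intervals, so at most $N/w'$ of these spans are longer than $w'$. The other spans are the new cells. Fix all old cells outside them to $0$.

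**New words.** Divide each group into $t$ subgroups of $2\lambda$ cells. Given $\mu\in\{-\lambda,\dots,\lambda\}^t$, label the first $\lambda+\mu_a$ cells of subgroup $a$ with $a$, and label the rest with $-a$. Relative to the old base, this changes the balance by $2\sum_a\mu_av_a$. The sum of the increments over the span is $\langle\mu,\delta\rangle$ plus a constant independent of $\mu$.

There are independent vectors $\mu^1,\dots,\mu^{t-1}\in\{-\lambda,\dots,\lambda\}^t$ orthogonal to $\delta$. If $\delta=0$, take unit vectors. Otherwise choose $b$ with $\delta_b\ne0$ and take $\delta_b\mathbf e_a-\delta_a\mathbf e_b$ for $a\ne b$. Use $\mu=0$ for the new base and $\pm\mu^j$ for the new labels $\pm j$.

The new balance vectors are independent, and (F1) holds. Since $\mu=0$ does not change the balance of a span, (F2) holds. Every new cell contributes the same total increment under all of its labels, which gives (F3). ∎

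### B.3 Passing Retrievals

**Lemma 2 (Depth reduction, after Hahn).** *Let the input be determined by at most $N$ variables, each with $b$ values. Suppose that each of the last $N$ states depends on at most $c$ variables, where $c\ge1$, and that earlier states are constant. For $0<\theta\le1$, put*
$$T=\big\lceil 9c^3\theta^{-2}(3b^2/\theta)^c\big\rceil .$$
*Given a retrieval, one can fix at most $\theta N$ variables so that each state after it depends on at most $c+b^cTc$ variables.*

*Proof.* **Popular variables.** Put $\kappa=3c/\theta$. Fix arbitrarily each variable on which more than $\kappa$ states depend. This fixes at most $\theta N/3$ variables. The *support* of a position is the set of remaining variables on which its state depends.

**Requests.** A *request* is a pair $(i,h)$, where $i$ is one of the last $N$ positions and $h$ is a possible state there. There are at most $b^cN$ requests. Given a request and $j\le i$, let $\sigma_j$ be the largest possible value of $\sigma(h,h_j)$. Choose an assignment to the support of $j$ that attains it, and call this the *witness* of $j$.

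List the positions $j\le i$ in decreasing lexicographic order of $(\sigma_j,j)$. If the witness of $j$ has been fixed, then no position after $j$ in the list is retrieved when $h_i=h$. Call the request *settled* if its list has fewer than $T$ entries, or if the witness of one of its first $T$ entries has been fixed.

**Random fixing.** Independently fix each remaining variable with probability $\theta/3$, to a uniformly random value. Among $T$ positions we can greedily find at least $T/(c\kappa)$ with pairwise disjoint supports. Their witnesses become fixed independently, each with probability at least $\pi=(\theta/(3b))^c$. A request is therefore unsettled with probability at most $e^{-\pi T/(c\kappa)}\le c\kappa/(\pi T)$.

**Repair.** For each unsettled request in turn, recompute its list and witnesses given the variables fixed so far. Fix the witness of the first entry. This costs at most $c$ variables and determines the retrieved position for that request.

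The expected number of variables fixed in the last two steps is at most
$$\frac{\theta N}{3}+c\,b^cN\,\frac{c\kappa}{\pi T}\le\frac{2\theta N}{3}.$$
Choose an outcome that meets this bound. Each request now has at most $T$ possible winners. The new state at $i$ is thus determined by its old state and the old states of at most $b^cT$ positions. ∎

The next lemma converts a bounded number of dependencies into dependencies of bounded length.

**Lemma 3 (Retrievals cost no dimension).** *Let $G$ be an integer function with $G(x)\ge x$. Define*
$$c=F_3(2w),\qquad Q=4wc,\qquad \ell_0=w,\qquad \ell_{j+1}=G(8w\ell_j).$$
*Suppose $\Pi$ has a $(t,w,N)$-frame with $N\ge\ell_Q$. Then $\Pi$ followed by at most $w$ retrievals has a $(t,w',G(w'))$-frame for some $w'\ge w$. Its base is no longer than the old one.*

*Proof.* Let $M\ge N/w$ be the number of cells.

**Few dependencies.** Treat the labels as variables, so that $b=2t+1$. Apply Lemma 2 to each retrieval with $\theta=1/(8w^2)$, starting from the support bound $w$. If the current bound is $x\ge w$, then $b\le x^2$ and $1/\theta\le x^3$. Hence $T\le x^{9x}$, and the next bound is at most $x^{12x}\le F_2^{(2)}(x)$.

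After all the retrievals, each state depends on at most $F_2^{(2w)}(w)\le c$ labels. At most $w\theta N\le M/8$ cells have been fixed.

**Restoring the balance.** Some cells were fixed to nonzero labels. Scan from left to right, adding each such label to a list when its cell is passed. On reaching a free cell while the list is nonempty, remove a label $e$ from the list and fix that cell to $-e$.

This fixes at most $M/8$ further cells. The list is empty at every cell that stays free, so (F2) holds again. At least $3M/4$ cells remain free.

**A sparse scale.** Draw an edge from a position to each free cell on whose label its state depends. The *length* of the edge is that position minus the first position of the cell. Lengths are nonnegative by causality, and there are at most $cN$ edges.

The $Q$ ranges $[\ell_j,\ell_{j+1})$, for $0\le j<Q$, are disjoint. One of them contains the lengths of at most $cN/Q\le M/4$ edges. Fix the cells of those edges to $0$. At least $N/(2w)$ cells remain free. For this $j$, put
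$$\ell=\ell_j,\qquad w'=8w\ell,\qquad N'=\ell_{j+1}=G(w').$$

**The new frame.** Cover the window by at most $2N/N'$ subintervals of length $N'$. One of them contains the first positions of at least $N'/(4w)$ free cells. Take it as the new window.

Among these cells, greedily select at least $N'/(4w\ell)=2N'/w'$ whose first positions are at least $\ell$ apart. Discard the last one, which leaves at least $N'/w'$. Fix all other free cells to $0$, and cut the base at the end of the new window. Extend each selected cell to the right to length $\ell$, padding its words with the letters of the base. The extended cells are disjoint and lie in the new window. They satisfy (F1) and (F2).

Fixing labels creates no new dependencies. Every remaining edge has length less than $N'$, and none has length in $[\ell,N')$. A state can therefore depend on a label only if its position lies in that extended cell. This is (F3). ∎

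### B.4 Proof of Proposition 1

Put $G_j=F_{j+4}^{(2)}$. We prove the following claim by induction on $j$.

> Suppose $\Pi$ has a $(t,w,N)$-frame, exactly $j<t$ counts follow $\Pi$, and $N\ge G_j(w)$. Then the whole program has a frame with positive dimension, at least two cells, and a base no longer than the given one.

Apply Lemma 3 to the possibly empty run of retrievals that directly follows $\Pi$. Use $G(x)=2x$ if $j=0$, and $G(x)=G_{j-1}(F_3(x))$ otherwise.

To check its hypothesis, let $f=F_{j+3}$. In both cases $G\le f^{(3)}$. For $\ell\ge w\ge16$ we have $8w\ell\le2^\ell\le f(\ell)$. Also $4Q=16wF_3(2w)\le F_3^{(3)}(w)\le F_4(w)$. Therefore
$$\ell_Q\le f^{(4Q)}(w)\le F_{j+4}(4Q)\le G_j(w)\le N.$$

If $j=0$, the resulting $(t,w',2w')$-frame proves the claim. Otherwise, Lemma 1 passes the next count and gives a $\big(t-1,\ F_3(w'),\ G_{j-1}(F_3(w'))\big)$-frame. The induction hypothesis then applies.

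The empty program has a $(d,z,G_s(z))$-frame. Its base is the all-zero word of length $G_s(z)$, its cells are the single positions, and $u_{I,e}=e$. Apply the claim to this frame.

In the final frame, give the first cell the label $1$ or $-1$, and give all other cells the label $0$. Let $y,y'$ be the two resulting prefixes before the second cell, and let $e$ be the first letter of that cell. Their balances are $v_1$ and $-v_1$ by (F1) and (F2). The states at $e$ agree by (F3). By causality, they still agree when the input ends there. ∎

### B.5 Proof of Theorem 1

Put $d=s+1$. We spell each letter $e\in E$ as a block $B_e$ over the task alphabet, with a common length $\ell$.

**Blocks for $A$-Majority.** Choose keys $k_1,\dots,k_d$ whose columns in $A$ are independent, and put $k_0=k_1$. The block $B_e$ lists all $L$ tokens $(q,0)$ and then the token $(k_{|e|},\operatorname{sgn}e)$. Thus $\ell=L+1$. After blocks of total balance $v$, the answer at $(q,0)$ in the next block is $1$ exactly when $\sum_aA(q,k_a)v_a>0$.

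**Blocks for Tape.** Let
$$B_e=\ \rightarrow^d\,\leftarrow^d\,(\rightarrow c_1)\cdots(\rightarrow c_d)\,\leftarrow^d,$$
where $c_a$ is ${+}{+}$ if $e=a$, is ${-}{-}$ if $e=-a$, and is ${+}{-}$ otherwise. Thus $\ell=6d$. After blocks of total balance $v$, the answer at the $a$-th letter of the next block, for $a\le d$, is $1$ exactly when $v_a>0$.

In both cases, balances $v\ne0$ and $-v$ require different answers at some position of the next block.

**Simulating the program on blocks.** An $(s,r,R)$-program on the spelled input is simulated by an $(s,\ell r,\ell R)$-program over $E$, in which the state of a block determines the states of its letters.

For a count, let the increment of a block be the sum of its letters' increments. The count at any letter is recovered by subtracting the later increments within its block. For a retrieval, use one block retrieval per letter. The score of a block is the largest score among those of its letters that the requesting letter can see. The rightmost maximizing block contains the rightmost maximizing letter.

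**Conclusion.** Take $z=16L(r+R)$ in part 1 and $z=16d(r+R)$ in part 2. Then $z\ge\max\{16,d,\ell,\ell r,\ell R\}$. Proposition 1 gives two inputs on which the program has identical states throughout the last block, while the correct answers differ somewhere in that block. The program therefore errs on an input of length at most
$$z\,F_{s+4}^{(2)}(z)\le F_{s+4}^{(3)}(z)\le F_{s+5}(z).\qquad∎$$

## Appendix C: The Construction

We prove Theorem 2. The program summarizes the input at all dyadic scales and shares its few counts among the scales and the keys. Each position is assigned at most one small step of this work, in a way that does not depend on the input.

### C.1 Lookups and Rounds

Every retrieval will be a *lookup*. Each position offers an integer tag and a priority. Position $j$ requests a tag and reads the position $j'\le j$ of highest priority with that tag, or learns that there is none. For large enough $\Lambda$, this is implemented by the dot-product score
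$$2\Lambda\,\mathrm{request}_j\,\mathrm{tag}_{j'}-\Lambda\,\mathrm{tag}_{j'}^2+\mathrm{priority}_{j'},$$
followed by a check of the returned tag. Reading a specified position is a special case.

Divide the input into *rounds* $1,2,\dots$ of $W$ tokens. Here $W$ is a power of two, chosen in C.4, with $\log_2W=O(m)$. Let $u(j)$ be the sum of the values in $j$'s round, up to and including $j$, that have the same key as $j$.

To compute $u$, first use one lookup to let each position offer the round and key of the position before it. A second lookup, with position as priority, links $j$ to the previous occurrence of its key in its round. Then perform $\log_2W$ steps of pointer doubling. In each step, a position adds the partial sum held at its link and adopts that position's link.

The total of any key in any completed round is now available by one lookup. It is $u$ at the last occurrence of that key in the round, or zero if there is none.

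### C.2 Checkpoints

We describe the quantities for one key. They are computed for all $L$ keys. Let $S(t)$ be the balance at the end of round $t$, with $S(t)=0$ for $t\le0$. Put $J=\lceil\log_2n\rceil$.

**A tree of levels.** There is a tree on $\{0,\dots,J\}$, rooted at $0$ and of height at most $\alpha(n)+1$, with two properties. Node $i$ has at most $i+1$ children, and its subtree is an interval $[i,i^+)$.

To build it, let a tree of height $h+1$ at $i$ consist of $i$ followed by $i+1$ consecutive trees of height $h$. If the tree of height $h$ at $i$ occupies $[i,f_h(i))$, then $f_0(i)=i+1$ and $f_{h+1}(i)=f_h^{(i+1)}(i+1)$. By induction $f_h\ge F_h$. Hence $f_{\alpha(n)+1}(0)\ge F_{\alpha(n)}(1)\ge n\ge J+1$. Delete the nodes above $J$.

**Chains.** A *checkpoint* is a pair $(i,t)$, where $0\le i\le J$ and $t\le n$ is a multiple of $2^i$. Its *chain* starts with $t_i=t$. For $i\le c\le J$, let $t_{c+1}$ be the largest multiple of $2^{c+1}$ that is at most $t_c-2^{c+1}$. Then
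$$t_c-t_{c+1}\in\{2\cdot2^c,\ 3\cdot2^c\},\qquad t_c+2^c\le t\ \text{ for }c>i,\qquad t_{J+1}<0.\tag{1}$$

**Stored quantities.** Put $M_i=32\cdot2^iW$ and define
$$B(i,t)=S(t)-S(t-2^i),\qquad U(i,t)=\big(S(t)-S(t_{i^+})\big)\bmod M_i,\qquad Z(i,t)=S(t)\bmod M_i.$$
We take $Z(i,t)$ in $(-M_i/2,M_i/2]$. All three vanish for $t\le0$. They obey the following rules, where we use that $M_i$ divides $M_c$ for $c\ge i$.

- **(B)** $B(0,t)$ is a round total. If $i$ has parent $p$, then $B(i,t)$ is the sum of $B(p,t-a2^p)$ over $0\le a<2^{i-p}$.
- **(U)** Modulo $M_i$, $U(i,t)$ equals $S(t)-S(t_{i+1})$ plus the values $U(c,t_c)$ at the children $c$ of $i$. By (1), the first term is a sum of two or three values $B(i,\cdot)$.
- **(Z)** Modulo $M_i$, $Z(i,t)$ is the sum of $U(c,t_c)$, where $c$ ranges over $i$ and the later siblings of $i$ and of its ancestors. Their subtrees partition $\{i,\dots,J\}$, so the sum telescopes.

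All ancestors of $i$ are smaller than $i$. Each of (U) and (Z) therefore has at most $(i+2)^2$ terms.

Call $(i,t)$ *decisive* if $|Z(i,t)|>4\cdot2^iW$. Define its *expiry* as $t+4\cdot2^i$. By (1), expiry increases strictly with the level along a chain.

**Lemma 4 (Exact residues).** *If no higher checkpoint in the chain of $(i,t)$ is decisive, then $Z(i,t)=S(t)$.*

*Proof.* Descend the chain, starting from $S(t_{J+1})=0$. If $|S(t_{c+1})|\le4\cdot2^{c+1}W$, then (1) gives $|S(t_c)|\le11\cdot2^cW<M_c/2$. Hence $Z(c,t_c)=S(t_c)$. If $c>i$, this checkpoint is not decisive, so $|S(t_c)|\le4\cdot2^cW$ and the descent continues. ∎

### C.3 Two Ways to Add

Each rule is evaluated by an ordered list of *slots*. In C.4 we assign the slots to positions.

**Long sums, using a count.** Rule (B) has $g=2^{i-p}$ terms, each of absolute value at most $2^pW$. Put $\eta=\lceil\sqrt{2^pW}\rceil$ and write each term as $\eta a+b$ with $|a|,|b|\le\eta$. One digit is fed to a count in unary by $\eta$ slots. Each of these slots looks up the term and contributes $-1$, $0$ or $1$.

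The list consists of:

1. a marker, followed by the slots for all high digits;
2. a marker, followed by the slots for all low digits;
3. a marker, followed by copies of all digit slots with their signs reversed;
4. a result slot.

Markers and the result slot contribute $0$. The result slot reads the count at the three markers and recovers the sum. The list has total increment zero, and its length is $4g\eta+4=O(2^{i-p/2}\sqrt W)$.

**Short sums, using only lookups.** Rules (U) and (Z) act on at most $\nu=(\log_2M_i)^3$ bits. Carry-save addition (Wallace, 1964) evaluates them with fan-in-two circuits of size $\mathrm{poly}(\nu)$ and depth $O(\log\nu)$. Within these bounds we can also compute the sign of $Z(i,t)$ and whether the checkpoint is decisive.

Cut such a circuit into $O(1)$ slices of depth $\lceil\frac14\log_2\nu\rceil$. Write each gate as a DNF in the at most $2\nu^{1/4}$ values below its slice on which it depends. This gives an unbounded-fan-in circuit of constant depth, with
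$$\mathrm{poly}(\nu)\,2^{2\nu^{1/4}}=O\big(\sqrt{2^iW}\big)$$
gates and wires. The constants are absolute.

Give each input bit, wire and gate a slot, in topological order. Input and wire slots look up their sources, extracting or negating a bit as needed. An OR gate looks up its incoming wire of largest value, and an AND gate the one of smallest value. The circuit thus takes $O(1)$ lookup operations. For (Z), a last slot collects the sign and the decisive flag. We call it the *record* of the checkpoint.

### C.4 Sharing the Counts

For $t\ge1$, the *job* $(i,t)$ concatenates the lists for (B), (U) and (Z), in this order, for each of the $L$ keys. At level $0$, the list for (B) is a single lookup slot. Terms at nonpositive times keep their slots and have value zero. The length $\lambda_i$ of a job therefore depends only on its level. Since level $p$ has at most $p+1$ children,
$$\sum_{i=0}^J\frac{\lambda_i}{2^iW}\le O\!\left(\frac L{\sqrt W}\right)\left(\sum_{p\ge0}(p+1)2^{-p/2}+\sum_{i\ge0}2^{-i/2}\right)=O\!\left(\frac L{\sqrt W}\right).$$
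Choose a power of two $W=O(L^2)$ for which this is at most $1$.

**The schedule.** Process the levels in increasing order. Job $(i,t)$ takes the first $\lambda_i$ positions of rounds $t+1,\dots,t+2^i$ that lower levels have not taken. There is room, because lower levels take $\sum_{c<i}2^{i-c}\lambda_c\le2^iW-\lambda_i$ of these positions. The schedule has the following property.

> **(P)** At a position assigned to level $i$, every lower-level job whose first round has begun is complete.

Indeed, an incomplete job leaves no position to a higher level.

**Sources precede their readers.** Consider a value needed by job $(i,t)$. A value of $B$ from a lower level has time at most $t$, so it is available by (P). A value from the same level comes from an earlier job or an earlier part of the same job. A value from a higher checkpoint $(c,t_c)$ is stored by the end of round $t_c+2^c$, which is at most $t$ by (1).

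**Jobs do not interfere.** Between two consecutive slots of one job, all positions belong to lower-level jobs. By (P), applied at both slots, each of these jobs starts and finishes between them. Every list has total increment zero, so these jobs do not disturb the differences between markers.

**Order of operations.** Evaluate (B) in order of increasing depth in the tree. Each positive depth uses one count and $O(1)$ lookups, for all of its levels, times and keys at once. Only the (B) slots of that depth contribute to its count. Next evaluate (U) in order of decreasing depth, and then evaluate (Z).

This takes at most $\alpha(n)+1$ counts and $O(\alpha(n)+1)$ lookups. The role of a position and the addresses it reads are $O(1)$ integers of $O(m+\log n)$ bits. They do not depend on the input, and they form the positional encoding. A job cut off by the end of the input causes no error, since every slot reads only earlier positions.

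### C.5 Answering a Query

Let position $j$ lie in round $t+1$. Among the decisive records for its key at positions up to $j$, it looks up one of greatest expiry.

**Case 1: it finds a record $(i,t^*)$ with expiry at least $t+1$.** The higher checkpoints in this chain have greater expiry. Those with positive time have records at earlier positions, and the others have $Z=0$. None of them is therefore decisive, and Lemma 4 gives $Z(i,t^*)=S(t^*)$.

At most $(t+1-t^*)W\le4\cdot2^iW<|S(t^*)|$ tokens have arrived since round $t^*$. The current balance is thus nonzero and has the sign stored in the record.

**Case 2: it finds no such record.** Every checkpoint in the chain of $(0,t-1)$ has expiry at least $t+3$. Those with positive time have records by the end of round $t$. None of them is therefore decisive, and Lemma 4 gives $Z(0,t-1)=S(t-1)$.

Position $j$ reads the $O(m)$ bits of $Z(0,t-1)$, or uses zero if $t\le1$. It adds the total of its key in round $t$, which is zero if $t=0$, and then adds $u(j)$. The result is the exact current balance.

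In both cases the answer is correct. The program uses at most $\alpha(n)+1$ counts, with increments in $\{-1,0,1\}$, and $O(m+\alpha(n))$ lookups. This proves Theorem 2. ∎
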